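# Halfway to Optimal Adversarial Robustness: Sharp Limits of the Consistent Adversarial Robust Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

When an adversary may perturb observations but may not change the optimal action, the Bellman optimal policy is also optimally robust. Li et al. (2024, 2025) showed that $Q^*$ is then a fixed point of their Consistent Adversarial Robust (CAR) operator. They also showed that its iterates come within $O(\epsilon)$ of $Q^*$, where $\epsilon$ is the perturbation radius. We determine how far this guarantee can be improved.

Consider generic smooth dynamics with a decision boundary, in dimension at least two. At every radius, the iteration converges to $Q^*$ only if its first iterate already equals $Q^*$ up to a constant. From every other initialization, including zero, the error settles at $\frac12\epsilon^2\Lambda+o(\epsilon^2)$ for an explicit positive function $\Lambda$. With an unrestricted adversary it settles at $\epsilon^2\Lambda+o(\epsilon^2)$. Restricting the adversary therefore removes exactly half of the error.

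For environments with a positive action gap, we show that the bound of Li et al. is asymptotically sharp, including its constant. The same quantity is the sharp gap threshold for global convergence. Without this gap condition, convergence is undecidable even when one action is optimal at every state.

## 1 Introduction

Reinforcement learning agents can lose most of their return when their observations are slightly perturbed (Huang et al., 2017). Zhang et al. (2020) modeled this threat by the state-adversarial Markov decision process and showed that an optimal robust policy need not exist in it.

Li et al. (2025) recovered existence by restricting the adversary. In their Intrinsic State-adversarial MDP (ISA-MDP), a perturbation must preserve the set of optimal actions. The Bellman optimal function $Q^*$ is then the optimal robust action-value function, and it is a fixed point of the CAR operator $\mathcal T_{car}$. This operator is not a contraction, but in smooth environments they prove

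$$
\limsup_{k\to\infty}\|\mathcal T_{car}^kQ_0-Q^*\|_\infty\le E_\epsilon:=\frac{2\gamma\epsilon}{1-\gamma}\Big(L_r+\frac{\gamma M_r}{1-\gamma}L_{\mathbb P}\Big) \tag{1}
$$

whenever $\|Q_0\|_\infty\le M_r/(1-\gamma)$. Here $M_r$ bounds the reward, and $L_r,L_{\mathbb P}$ are smoothness constants. Since $Q^*$ is an exact fixed point, one might hope that $E_\epsilon$ is an artifact of the proof. We therefore ask: *does the CAR iteration find the optimal robust policy, and if not, where does it go?*

A one-dimensional calculation suggests the answer. Suppose that $Q^*(s,1)-Q^*(s,2)=s$, and that the current greedy policy switches actions at a tiny $x>0$ instead of at $0$. An intrinsic adversary can move every state in $(0,\epsilon)$ into $(0,x)$. This costs $\int_0^\epsilon s\,ds=\epsilon^2/2$, however small $x$ is. An unrestricted adversary attacks both sides of the boundary and costs $\epsilon^2$.

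Turning this into a theorem requires controlling the iteration, which has exact access to the model. Its boundary might land exactly on the true one, which would remove the loss. In higher dimension it might also cross the true boundary frequently, which would expose both sides. We prove that generically neither happens. The loss incurred in one step creates a displacement in the next, and that displacement locally has one sign.

**Contributions.**

- We prove that, for generic dynamics and at every radius, the iteration converges to $Q^*$ only if it is essentially started there (Theorems 1 and 2).
- We prove a one-half law: the iterates settle midway between $Q^*$ and the iterates for the unrestricted adversary (Theorem 3). For a fixed regular environment, this improves (1) from order $\epsilon$ to order $\epsilon^2$ and gives the exact generic coefficient.
- We show that (1) cannot be improved by any constant factor uniformly over smooth environments, and that $E_\epsilon$ is the sharp action-gap threshold for global convergence (Theorem 5). No computable criterion characterizes convergence exactly (Theorem 6).

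## 2 Related Work

**Value Iteration under Observation Attacks.** The closest work is that of Li et al. (2024, 2025), who introduced the CAR operator and proved (1). They also exhibited two functions whose distance the operator increases in one step, which leaves the long-run behavior open. Sun and Zheng (2024) obtained an $O(\epsilon)$ guarantee for a related maximin iteration. For a fixed policy, worst-case evaluation is a contraction (Zhang et al., 2020; Liang et al., 2022). The follow-up paper arXiv:2512.01228 studies the tension between return and robustness for policy gradient methods in the ISA-MDP. We know of no earlier lower bound on the asymptotic error of the CAR iteration.

**Label-preserving Adversaries.** Suggala et al. (2019) defined the classification analogue of the intrinsic adversary and observed that small standard risk need not give small adversarial risk. Bhattacharjee and Chaudhuri (2021) proved consistency for robustness regions that are shrunk away from the Bayes boundary. The sensitivity to small boundary errors that we use is in the same spirit. Expressing a small-radius adversarial loss as a surface integral is familiar from adversarial classification (Bungert and Stinson, 2024).

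**Irregular Dynamic Programming.** Missing or multiple fixed points are known for approximate and softmax value iteration (de Farias and Van Roy, 2000; Asadi and Littman, 2017). Our improvement from $\epsilon$ to $\epsilon^2$ uses the action-gap effect of Farahmand (2011). Our undecidability proof builds on the simulation of machines by piecewise linear maps (Siegelmann and Sontag, 1995; Blondel et al., 2001). It also draws on the encoding of arithmetic in value iteration (Balaji et al., 2019) and on reward shaping (Ng et al., 1999).

## 3 Preliminaries

**Markov Decision Process (MDP).** The state space $\mathcal S\subset\mathbb R^d$ is compact, the action set $\mathcal A$ is finite, and $\gamma\in(0,1)$. We write $(\mathbb PV)(s,a)=\int V\,d\mathbb P(\cdot|s,a)$. The Bellman operator $\mathcal T_BQ=r+\gamma\mathbb P\max_aQ(\cdot,a)$ has fixed point $Q^*$. Put $V^*=\max_aQ^*(\cdot,a)$ and

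$$
g(s,a)=V^*(s)-Q^*(s,a),\qquad f_{ab}(s)=Q^*(s,a)-Q^*(s,b).
$$

Let $\mathcal S_a$ be the set where $a$ is the only optimal action, and put $\pi^*=a$ there. For $a\ne b$, let $\Gamma_{ab}$ be the set where both actions are optimal. The *decision boundary* is $\Gamma=\bigcup_{a\neq b}\Gamma_{ab}$. The *action gap* $\Delta$ is the infimum of the positive values of $g$.

**Intrinsic State-adversarial MDP (ISA-MDP).** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $|\cdot|$ be the Euclidean norm. The unrestricted and intrinsic neighborhoods are

$$
B_\epsilon(s)=\{z\in\mathcal S:\|z-s\|\le\epsilon\},\qquad
B^*_\epsilon(s)=\{z\in B_\epsilon(s):\arg\max Q^*(z,\cdot)=\arg\max Q^*(s,\cdot)\}.
$$

The worst-case action-value function $\underline Q^\pi$ of a deterministic policy $\pi$ is the fixed point of the contraction $Q\mapsto r+\gamma\mathbb P\min_{b\in\pi(B^*_\epsilon(\cdot))}Q(\cdot,b)$.

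**CAR Operator.** For a bounded Borel function $Q$, let $\pi_Q$ be its greedy policy. Ties are broken by a fixed order, and no argument below depends on this choice. Define

$$
\mathcal F_Q(s)=\pi_Q\big(B^*_\epsilon(s)\big),\qquad V_Q(s)=\min_{b\in\mathcal F_Q(s)}Q(s,b),\qquad \mathcal T_{car}Q=r+\gamma\mathbb PV_Q.
$$

Thus $\mathcal F_Q(s)$ is the set of actions that the adversary can force at $s$. The sets $\{s:b\in\mathcal F_Q(s)\}$ are projections of Borel sets, so the integral is defined.

An *orbit* is a sequence $Q_k=\mathcal T_{car}^kQ_0$, and we write $\pi_k=\pi_{Q_k}$ and $V_k=V_{Q_k}$. An *unrestricted orbit* $Q_k^{sa}$ is defined with $B_\epsilon$ in place of $B_\epsilon^*$. Convergence refers to the supremum norm.

**Smooth and Regular Environments.** As in Li et al. (2025), an environment is *smooth* with constants $(M_r,L_r,L_{\mathbb P})$ if $|r|\le M_r$ and

$$
|r(s,a)-r(z,a)|\le L_r\|s-z\|,\qquad \|\mathbb P(\cdot|s,a)-\mathbb P(\cdot|z,a)\|_1\le L_{\mathbb P}\|s-z\|.
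$$

Call a point of $\Gamma$ *simple* if it is interior to $\mathcal S$ and has exactly two optimal actions. Let $\mathcal H^{d-1}$ denote surface measure. An MDP is *regular* if the following hold.

- **(R1)** $\mathcal S$ is convex with nonempty interior, and each $r(\cdot,a)$ is $C^1$. Transitions have densities $p(s'|s,a)>0$, with $p$ and $\nabla_sp$ continuous on $\mathcal S\times\mathcal S$.
- **(R2)** $\nabla f_{ab}\ne0$ on $\Gamma_{ab}$, $\mathcal H^{d-1}(\Gamma)>0$, and $\mathcal H^{d-1}$-almost every point of $\Gamma$ is simple.

Under (R1), the environment is smooth, and $Q^*$ and all $Q_k$ with $k\ge1$ are $C^1$. We extend $Q^*$ to a $C^1$ function on $\mathbb R^d$. For a finite signed measure $e$ on $\mathcal S$, put $(\mathbb Pe)(s,a)=\int p(z|s,a)\,de(z)$. A function $V$ is identified with the measure $V\,ds$.

Finally, define the finite measures

$$
d\sigma_{ab}=\frac{\|\nabla f_{ab}\|_*^2}{|\nabla f_{ab}|}\,d\mathcal H^{d-1}\ \text{ on }\Gamma_{ab},\qquad \sigma=\sum_{\{a,b\}}\sigma_{ab},
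$$

where the sum runs over unordered pairs.

## 4 CAR Iteration near a Decision Boundary

In this section we study regular MDPs. We first characterize the orbits that converge to $Q^*$ and then locate the others.

### 4.1 Instability of the Bellman Optimal Fixed Point

Call $Q$ *untied* if it is continuous and, for all $a\ne b$, satisfies $Q(z,a)\ne Q(z,b)$ at $\sigma_{ab}$-almost every $z$. An untied function reproduces no piece of the true boundary exactly.

**Theorem 1 (Convergence Requires Exact Identification).** *For every regular MDP and every $\epsilon>0$, there is $c_\epsilon>0$ such that every orbit satisfies the following.*

1. *$Q_k\to Q^*$ if and only if, for all large $k$, $\pi_k=\pi^*$ at every state outside $\Gamma$.*
2. *If $Q_k$ is untied for all large $k$, then $\liminf_k\inf_{s,a}(Q^*-Q_k)(s,a)\ge c_\epsilon$.*

Exact identification can happen. For example, if transitions do not depend on the action, then $\pi_1$ is already optimal. The next condition excludes such coincidences.

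**Definition (Separating Dynamics).** Let $K_{ab}e=(\mathbb Pe)(\cdot,a)-(\mathbb Pe)(\cdot,b)$. A regular MDP is *separating* if

$$
\sigma\{z:K_{ab}e(z)=t\,f_{ab}(z)\}=0
$$

for all $a\ne b$, all $t\in\mathbb R$, and every finite signed measure $e$ on $\mathcal S$ that is not a multiple of Lebesgue measure.

To state genericity, fix $\mathcal S$, $\gamma$ and the function $Q^*$ of any regular MDP. Let $\mathcal P$ be the set of kernels satisfying (R1), with the topology of the norm $\sup|p|+\sup|\nabla_sp|$. It is relatively open in a closed affine subspace of a Banach space, so it is a Baire space. Each $p\in\mathcal P$, together with the reward $r=Q^*-\gamma\mathbb PV^*$, defines a regular MDP with this same $Q^*$. Every regular MDP arises in this way.

**Theorem 2 (Generic Failure of Convergence).**

1. *If $d\ge2$, the separating kernels form a dense $G_\delta$ subset of $\mathcal P$.*
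2. *In a separating MDP, for every $\epsilon>0$ and every $Q_0$,*
$$
\mathcal T_{car}^kQ_0\to Q^*\quad\Longleftrightarrow\quad \mathcal T_{car}Q_0-Q^*\text{ is constant}.
$$
*In every other case $Q_k$ is untied for all $k\ge1$. This includes every constant initialization.*

The proofs of both theorems are in Appendix B. For generic dynamics, an orbit thus reaches $Q^*$ only if its first iterate already contains the solution.

### 4.2 The One-half Law

Let $(\mathbb P_*u)(s,a)=\int p(s'|s,a)\,u(s',\pi^*(s'))\,ds'$, and define

$$
\Lambda=\sum_{j\ge0}(\gamma\mathbb P_*)^j\,\gamma\mathbb P\sigma .
$$

This function is continuous and strictly positive. It integrates, against $\sigma$, the discounted density of future visits under the optimal policy.

**Theorem 3 (One-half Law).** *For every regular MDP there is a function $\omega=\omega(\epsilon)$, tending to $0$ as $\epsilon\to0$, such that the following hold for every initialization and all sufficiently large $k$.*

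1. *Unrestricted orbits satisfy $\|Q^*-Q^{sa}_k-\epsilon^2\Lambda\|_\infty\le\omega\epsilon^2$.*
2. *Every orbit satisfies $-\omega\epsilon^2\le Q^*-Q_k\le(\Lambda+\omega)\epsilon^2$. An eventually untied orbit also satisfies $Q^*-Q_k\ge(\frac12\Lambda-\omega)\epsilon^2$.*
3. *If the MDP is separating and $Q_1-Q^*$ is not constant, then*
$$
\Big\|Q^*-Q_k-\tfrac12\epsilon^2\Lambda\Big\|_\infty\le\omega\epsilon^2,\qquad
\Big\|Q^*-\underline Q^{\pi_k}-\tfrac12\epsilon^2\Lambda\Big\|_\infty\le\omega\epsilon^2. \tag{2}
$$
4. *Suppose instead that $\Lambda(z,a)\ne\Lambda(z,b)$ for all $a\ne b$ and $z\in\Gamma_{ab}$. Then there is $\eta>0$ such that, for small $\epsilon$, (2) holds for every continuous $Q_0$ within $\eta\epsilon^2$ of $Q^*-\frac12\epsilon^2\Lambda$.*

The proof is in Appendix C. Parts 1 and 3 together give

$$
Q_k=\tfrac12\big(Q^*+Q_k^{sa}\big)+o(\epsilon^2).
$$

The factor $\frac12$ does not depend on the dimension, the norm, the discount or the number of actions. By the second bound in (2), the loss is also suffered by the greedy policy under intrinsic attacks.

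**Remark.** Finite-rank kernels are never separating. Part 4 gives a local version of the law that can apply to them, and also in dimension one. The next result needs no condition beyond regularity.

**Corollary 4 (Vanishing Noise).** *In a regular MDP, let $Q_{k+1}(s,a)=\mathcal T_{car}Q_k(s,a)+\zeta_k(a)$. Suppose the random vectors $\zeta_k\in\mathbb R^{\mathcal A}$ are independent, have densities, and tend to zero almost surely. Then almost surely the conclusion of Theorem 1(2) and all the bounds in Theorem 3(2) hold.*

The noise may decay arbitrarily fast. Ordinary value iteration with the same noise converges to $Q^*$.

## 5 CAR Iteration under a Positive Action Gap

Li et al. motivate the ISA-MDP by environments in which perturbations rarely reach the decision boundary. We now give examples in which one action is uniquely optimal at every state. There is then no boundary at all, and $B_\epsilon^*=B_\epsilon$.

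### 5.1 Sharpness of the Convergence Bound

**Theorem 5 (Sharp Residual and Sharp Gap Threshold).** *Fix $\gamma\in(0,1)$ and $M_r,L_r,L_{\mathbb P}>0$.*

1. *In every ISA-MDP with these constants and action gap $\Delta>E_\epsilon$, every orbit converges to $Q^*$.*
2. *For every $\lambda\in(0,1)$ and all small $\epsilon$, there is an ISA-MDP with these constants, five states and two actions, with the following properties. Action 1 is uniquely optimal everywhere, $\Delta=\lambda E_\epsilon$, and $\mathcal T_{car}$ has an attracting fixed point at distance more than $\lambda E_\epsilon$ from $Q^*$.*

The proof is in Appendix D.1. Hence (1) cannot be multiplied by any factor below one, for any choice of the four parameters. This is consistent with Theorem 3, which concerns a fixed regular MDP.

### 5.2 Undecidability of Convergence

**Theorem 6 (Undecidability).** *Fix a rational $\gamma\in(0,1)$ and $\epsilon>0$. There are a finite set $\mathcal S\subset\mathbb R$, with at most two states in each $B_\epsilon(s)$, and a rational two-action transition kernel for which the following problem is undecidable.*

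*The input is a rational reward with $|r|\le3$, under which action 1 is uniquely optimal everywhere and $\Delta\ge\gamma/4$. The task is to decide whether the orbit of $Q_0=0$ converges to $Q^*$ or stays at distance at least $\gamma/4$ from it forever.*

The proof is in Appendix D.2. The sufficient condition in Theorem 5(1) therefore cannot be replaced by a computable necessary and sufficient one.

## 6 Conclusion and Future Work

The ISA-MDP makes $Q^*$ a fixed point of the CAR operator, but it does not make that fixed point attracting. Near a decision boundary, the iteration generically recovers exactly half of the value lost to an unrestricted adversary. With a positive action gap, the known residual is sharp and also marks the threshold for global convergence.

Our results concern the exact operator, and they do not address neural network training with the CAR-DQN or CAR-PPO losses. Our notion of genericity is topological. It remains open whether the global one-half law holds for almost every parameter in standard families, such as dynamics with Gaussian noise.

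## Appendix A. The Error Recursion

For a function $Q$, put $u=Q^*-Q$, $e_Q=V^*-V_Q$ and $G_Q(s)=\max_{b\in\mathcal F_Q(s)}g(s,b)$. Along an orbit we write $u_k,e_k,G_k,\mathcal F_k$. The definitions give

$$
e_Q(s)=\max_{b\in\mathcal F_Q(s)}\big[g(s,b)+u(s,b)\big],\qquad Q^*-\mathcal T_{car}Q=\gamma\mathbb Pe_Q. \tag{3}
$$

This appendix applies to both adversaries. The first lemma is a one-sided form of (1), proved by the argument of Li et al. (2025).

**Lemma 7.** *In a smooth environment, $\liminf_k\inf u_k\ge0$ and $\limsup_k\sup u_k\le E_\epsilon$.*

*Proof.* Since $\|Q_{k+1}\|_\infty\le M_r+\gamma\|Q_k\|_\infty$, we have $\limsup_k\|Q_k\|_\infty\le M_r/(1-\gamma)$. For $k\ge1$, the function $Q_k$ is Lipschitz with constant $L_k=L_r+\gamma L_{\mathbb P}\|Q_{k-1}\|_\infty$.

If $b$ is greedy at $z\in B_\epsilon(s)$, then for every $a$,
$$
Q_k(s,b)\ge Q_k(z,b)-\epsilon L_k\ge Q_k(z,a)-\epsilon L_k\ge Q_k(s,a)-2\epsilon L_k.
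$$
Hence $\mathcal T_BQ_k-2\gamma\epsilon L_k\le Q_{k+1}\le\mathcal T_BQ_k$. This gives
$$
\inf u_{k+1}\ge\gamma\inf u_k,\qquad \sup u_{k+1}\le\gamma\sup u_k+2\gamma\epsilon L_k,
$$
and both claims follow. ∎

From now on, $C$ denotes constants that depend only on the MDP and the norm.

**Lemma 8.** *In a regular MDP, let $Q$ and $v$ be bounded Borel functions, and put $t=\epsilon+\|Q^*-Q\|_\infty$. Then*
$$
\|\mathbb PG_Q\|_\infty\le Ct^2,\qquad
\Big\|\mathbb P\max_{b\in\mathcal F_Q(\cdot)}(g+v)(\cdot,b)-\mathbb P_*v-\mathbb PG_Q\Big\|_\infty\le Ct\|v\|_\infty .
$$

*Proof.* Let $X_\tau$ be the set of states at which at least two actions satisfy $g\le\tau$. We first show that $X_\tau$ has Lebesgue measure at most $C\tau$. It suffices to consider small $\tau$. By compactness, the states with $g(s,a),g(s,b)\le\tau$ then lie in a fixed small neighborhood of $\Gamma_{ab}$, and they satisfy $|f_{ab}|\le\tau$. By (R2), this neighborhood is covered by finitely many charts in which $f_{ab}$ is a coordinate. This proves the bound.

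An action $b$ that is greedy at $z$ has $g(z,b)\le2\|u\|_\infty$. Since $g$ is Lipschitz, every $b\in\mathcal F_Q(s)$ has $g(s,b)\le Ct$. Outside $X_{Ct}$ we therefore have $\mathcal F_Q(s)=\{\pi^*(s)\}$, and both integrands vanish. On $X_{Ct}$ they are bounded by $Ct$ and $2\|v\|_\infty$, respectively. The claims follow because $p$ is bounded. ∎

## Appendix B. Proofs of Instability

### B.1 Proof of Theorem 1

Suppose $\pi_k=\pi^*$ outside $\Gamma$. Then $\mathcal F_k(s)=\{\pi^*(s)\}$ outside the null set $\Gamma$, so $u_{k+1}=\gamma\mathbb P_*u_k$. If this holds for all large $k$, the orbit converges to $Q^*$.

For the converse, define
$$
c=\min_{a:\,\mathcal S_a\ne\emptyset}\ \min_{z\in\overline{\mathcal S_a}}\ \int_{\mathcal S_a\cap B_\epsilon(z)}\min_{b\ne a}g(s,b)\,ds .
$$
The integral is continuous in $z$. It is positive because its domain contains a nonempty relatively open subset of the convex body $\mathcal S$. Hence $c>0$, and we put $c_\epsilon=\gamma c\min p$.

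Suppose $\pi_k(z)=b\ne a$ for some $z\in\mathcal S_a$. Then $b\in\mathcal F_k(s)$ for all $s\in\mathcal S_a\cap B_\epsilon(z)$, so $\int G_k\ge c$. By (3), $e_k\ge G_k+\inf u_k$, and therefore
$$
\inf u_{k+1}\ge c_\epsilon+\gamma\inf u_k. \tag{4}
$$
By Lemma 7, convergence is impossible if (4) holds infinitely often. This proves part 1.

If $Q_k$ is untied, there is a simple point $z\in\Gamma_{ab}$ with, say, $Q_k(z,a)<Q_k(z,b)$. Then $a$ is not greedy near $z$, while $\mathcal S_a$ accumulates at $z$. So (4) holds for all large $k$, and Lemma 7 gives part 2. ∎

### B.2 Proof of Theorem 2(1)

Let $\phi_1,\phi_2,\dots$ be a basis of the polynomials with mean zero on $\mathcal S$. A finite signed measure $e$ is a multiple of Lebesgue measure exactly when $e(\phi_i)=0$ for all $i$. The sets
$$
\mathcal E_N=\Big\{(e,t):\|e\|_{TV}\le1,\ |t|\le N,\ \max_{i\le N}|e(\phi_i)|\ge1/N\Big\}
$$
increase with $N$ and are sequentially compact for weak convergence of measures. Define
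$$
\mathcal U_N^{ab}=\big\{p\in\mathcal P:\ \sigma\{K_{ab}e=tf_{ab}\}<1/N\ \text{ for all }(e,t)\in\mathcal E_N\big\}.
$$
By scaling, the separating kernels are exactly $\bigcap_{N,\,a\ne b}\mathcal U_N^{ab}$. It remains to show that each of these sets is open and dense. Fix $N,a,b$, and write $f=f_{ab}$.

**Openness.** Let $p_j\to p$, where $p_j\notin\mathcal U_N^{ab}$ has witness $(e_j,t_j)$. Pass to a subsequence with $(e_j,t_j)\to(e,t)\in\mathcal E_N$. The functions $K^{(j)}_{ab}e_j-t_jf$ converge pointwise to $K_{ab}e-tf$. The points lying in infinitely many of their zero sets form a set of $\sigma$-measure at least $1/N$, and the limit vanishes there. So $p\notin\mathcal U_N^{ab}$.

**Density.** Polynomial kernels are dense in $\mathcal P$. To see this, dilate about an interior point, mollify, and approximate by a polynomial in $C^1$. Then add a function of $s$ to restore total mass one. Positivity survives if the errors are small.

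We may therefore assume that, for some $n\ge N$,
$$
p(s'|s,a)-p(s'|s,b)=\sum_{i=1}^n\alpha_i(s)\phi_i(s').
$$

Since $d\ge2$, the measure $\sigma$ has no atoms. By Fubini's theorem, almost every linear functional $\ell$ satisfies $\ell(z)\ne\ell(z')$ for $\sigma^2$-almost every $(z,z')$. Fix such an $\ell$. Its level sets are $\sigma$-null, so in particular $\ell\ne0$ almost everywhere.

Perturb $p(\cdot|\cdot,a)$ by replacing each $\alpha_i$ with
$$
\tilde\alpha_i=\alpha_i+(t_1+t_2f)\,\ell^{\,i}.
$$
For small $t_1,t_2$, this gives a nearby kernel in $\mathcal P$. Let $Z=\Gamma\cap\{f=0\}$. We choose the two parameters in turn.

- For $z_1,\dots,z_n\in Z$, the determinant $\det[\tilde\alpha_i(z_j)]$ does not involve $t_2$. It is a polynomial in $t_1$ with leading coefficient $\det[\ell(z_j)^i]_{1\le i,j\le n}$. By Vandermonde's formula, this coefficient is nonzero almost everywhere. By Fubini's theorem, we can fix an arbitrarily small $t_1$ for which the determinant is nonzero $\sigma^n$-almost everywhere on $Z^n$.
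- For $z_0,\dots,z_n\in\Gamma\setminus Z$, consider the determinant with columns $(f,\tilde\alpha_1,\dots,\tilde\alpha_n)(z_j)$. It is a polynomial in $t_2$ with leading coefficient $\det[f(z_j)\ell(z_j)^i]_{0\le i,j\le n}$, which is again nonzero almost everywhere. Fix an arbitrarily small $t_2$ for which this determinant is nonzero almost everywhere.

For $(e,t)\in\mathcal E_N$, the perturbed kernel has $K_{ab}e=\sum_ie(\phi_i)\tilde\alpha_i$, with a nonzero coefficient vector. Suppose this equals $tf$ on a set $X$ of positive measure contained in $Z$ or in $\Gamma\setminus Z$. Then the corresponding determinant vanishes on $X^n$ or $X^{n+1}$, a contradiction. So the perturbed kernel lies in $\mathcal U_N^{ab}$. Baire's theorem completes the proof. ∎

### B.3 Proof of Theorem 2(2)

If $Q_1=Q^*+c$, then $Q_k=Q^*+\gamma^{k-1}c\to Q^*$. Otherwise, by (3), $e_0$ is not almost everywhere constant. We show that this property passes from $e_k$ to $e_{k+1}$.

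By (3), for all $a\ne b$,
$$
Q_{k+1}(z,a)-Q_{k+1}(z,b)=f_{ab}(z)-\gamma K_{ab}e_k(z).
$$
Since the MDP is separating, the values $Q_{k+1}(z,\cdot)$ are pairwise distinct at $\sigma$-almost every $z$. In particular, $Q_{k+1}$ is untied. Fix a simple point $z\in\Gamma_{ab}$ at which these values are distinct.

Suppose that $V_{k+1}=V^*-c$ almost everywhere. At most one action $b_0$ satisfies $Q_{k+1}(z,b_0)=V^*(z)-c$. By continuity, no other action satisfies this equation at any point near $z$. Since $V_{k+1}(s)$ is always one of the values $Q_{k+1}(s,\cdot)$, such a $b_0$ exists and
$$
V^*-c=Q_{k+1}(\cdot,b_0)
$$
almost everywhere near $z$. By continuity this holds everywhere near $z$, so $V^*$ is differentiable at $z$. But near $z$ we have $V^*=Q^*(\cdot,b)+\max(f_{ab},0)$, with $f_{ab}(z)=0$ and $\nabla f_{ab}(z)\ne0$. This is a contradiction.

Hence every $Q_k$ with $k\ge1$ is untied, and Theorem 1(2) rules out convergence. Finally, if $Q_0$ is constant, then $e_0=V^*-Q_0$ is continuous and not constant, so the same induction applies. ∎

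## Appendix C. Proofs of the One-half Law

### C.1 The Boundary Layer

**Lemma 9.** *In a regular MDP, let $\epsilon_n\to0$, and let $Q_n=Q^*-u_n$ be continuous functions with $\|u_n\|_\infty=o(\epsilon_n)$. Compute $G_n=G_{Q_n}$ at radius $\epsilon_n$. For either adversary, the measures $\epsilon_n^{-2}G_n\,ds$ have bounded mass, and each weak limit point has the form $h\sigma$ with $0\le h\le1$. Moreover:*

- **(a)** *For the unrestricted adversary, $h=1$.*
- **(b)** *For the intrinsic adversary, $h\ge\frac12$ if every $Q_n$ is untied.*
- **(c)** *For the intrinsic adversary, $h\le\frac12$ under the following condition. For all $a\ne b$, $\sigma_{ab}$-almost every point has a neighborhood on which $u_n(\cdot,a)-u_n(\cdot,b)$ has no zero for all large $n$.*

*Proof.* **Upper bounds.** For an ordered pair $a\ne b$, write $f=f_{ab}$ and put
$$
\mu_n^{ab}=\epsilon_n^{-2}f(s)\,\mathbf 1\{s\in\mathcal S_a,\ b\in\mathcal F_{Q_n}(s)\}\,ds .
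$$
Then $\epsilon_n^{-2}G_n\,ds\le\sum_{a\ne b}\mu_n^{ab}$.

If $b$ is greedy at $z$, then $f(z)\le2\|u_n\|_\infty$. By uniform continuity of $\nabla f$, there are $\delta_n\to0$ such that $\mu_n^{ab}$ is carried by the slab
$$
Y_n=\{0<f\le\epsilon_n(\|\nabla f\|_*+\delta_n)\}.
$$
For continuous $\varphi$ with compact support in $\{\nabla f\ne0\}$, we have
$$
\epsilon_n^{-2}\int_{Y_n}\varphi f\,ds\ \longrightarrow\ \frac12\int_{\{f=0\}}\varphi\,\frac{\|\nabla f\|_*^2}{|\nabla f|}\,d\mathcal H^{d-1}. \tag{5}
$$
To obtain (5), use a partition of unity, take $f$ as a local coordinate, substitute $f=\epsilon_nt$, and apply dominated convergence.

By compactness, the support of $\mu_n^{ab}$ eventually lies in any given neighborhood of $\Gamma_{ab}$. So (5) bounds the masses and shows that every limit point of $\mu_n^{ab}$ is at most $\frac12\sigma_{ab}$. Summing over ordered pairs gives the form $h\sigma$ with $0\le h\le1$.

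For (c), take a simple point of $\Gamma_{ab}$ and a ball around it on which $u_n(\cdot,a)-u_n(\cdot,b)$ eventually has no zero. Pass to a further subsequence on which its sign is fixed, say positive. On the part of the ball lying in $\mathcal S_b$,
$$
Q_n(\cdot,b)-Q_n(\cdot,a)=f_{ba}+u_n(\cdot,a)-u_n(\cdot,b)>0.
$$
An intrinsic adversary therefore cannot force $a$ at nearby states of $\mathcal S_b$, so $\mu_n^{ba}$ vanishes on a smaller ball. Only $\mu_n^{ab}$ contributes to the limit near the point, and $h\le\frac12$ there.

**Lower bounds.** Fix $\eta\in(0,1)$ and a simple point $z_0\in\Gamma_{ab}$. Put $f=f_{ab}$ and $\lambda=\|\nabla f(z_0)\|_*$. Choose $v$ with $\|v\|=1$ and $\partial_vf(z_0)=\lambda$. In a small ball about $z_0$,
$$
\partial_vf\ge(1-\eta)\lambda,\qquad\|\nabla f\|_*\le(1+\eta)\lambda,
$$
and only $a$ or $b$ can be greedy for large $n$.

Use the coordinates $z+\tau v$, with $z\in\Gamma$ near $z_0$. The point lies in $\mathcal S_a$ for $\tau>0$ and in $\mathcal S_b$ for $\tau<0$. The volume element is
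$$
\frac{\partial_vf(z)}{|\nabla f(z)|}\,d\mathcal H^{d-1}(z)\,d\tau.
$$

For (b), almost every such $z$ has $Q_n(z,a)\ne Q_n(z,b)$. Suppose that $b$ is preferred at $z$. By continuity, $b$ is greedy at $z+tv\in\mathcal S_a$ for some $0<t<\epsilon_n$. This point lies in $B^*_{\epsilon_n}(z+\tau v)$ for every $0<\tau<\epsilon_n$. If $a$ is preferred, the same argument applies to $-\epsilon_n<\tau<0$. In both cases,
$$
\int_{-\epsilon_n}^{\epsilon_n}G_n(z+\tau v)\,d\tau\ge\tfrac12(1-\eta)\lambda\epsilon_n^2 .
$$
Multiply by the volume element and integrate against nonnegative continuous test functions. This gives $h\ge\frac12(1-\eta)^2/(1+\eta)^2$ almost everywhere near $z_0$.

For (a), let $0<\tau<(1-\eta)\epsilon_n$. The unrestricted adversary can move $z\pm\tau v$ to $z\mp\eta\epsilon_nv$. There $|f|\ge(1-\eta)\lambda\eta\epsilon_n>2\|u_n\|_\infty$ for large $n$, so the greedy action is the one optimal on the opposite side. Both sides now contribute, and $h\ge(1-\eta)^4/(1+\eta)^2$ almost everywhere near $z_0$.

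Countably many of these neighborhoods cover the simple points. Letting $\eta\to0$ proves (a) and (b). ∎

### C.2 Proof of Theorem 3

**Step 1: the error has order $\epsilon^2$.** For either adversary, put $x=\limsup_k\|u_k\|_\infty$. Lemma 7 gives $x\le C\epsilon$. Equation (3) and Lemma 8 give $x\le\gamma x+C(\epsilon+x)^2$, so $x\le C\epsilon^2$. Applying Lemma 8 again, for all large $k$,
$$
\|u_k\|_\infty\le C\epsilon^2,\qquad u_{k+1}=\gamma\mathbb P_*u_k+\gamma\mathbb PG_k+O(\epsilon^3). \tag{6}
$$
The constants do not depend on $Q_0$.

**Step 2: the forcing term.** We claim that there is $\omega_1(\epsilon)\to0$, independent of $Q_0$, such that for all large $k$,
$$
h_-\mathbb P\sigma-\omega_1\le\epsilon^{-2}\mathbb PG_k\le h_+\mathbb P\sigma+\omega_1, \tag{7}
$$
with the following coefficients.

| Orbit | $h_-$ | $h_+$ |
|---|---|---|
| unrestricted | $1$ | $1$ |
| intrinsic | $0$ | $1$ |
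| intrinsic and eventually untied | $1/2$ | $1$ |
| as in part 3 | $1/2$ | $1/2$ |

If the claim fails, there are radii $\epsilon_n\to0$, orbits, and arbitrarily late times $k_n$ at which the bounds fail by a fixed amount. Choose $k_n\ge2$ so late that (6) holds at times $k_n-1$ and $k_n$. In the last two cases, also take it late enough that both iterates are untied.

The family $\{p(\cdot|s,a)\}$ is compact in $C(\mathcal S)$. Hence $\mathbb P$ maps bounded weakly convergent sequences of measures to uniformly convergent sequences of functions. Lemma 9 now gives a contradiction in the first three cases.

In the fourth case, all iterates after $Q_0$ are untied by Theorem 2. Apply Lemma 9(b) at time $k_n-1$. Along a subsequence,
$$
\epsilon_n^{-2}G_{k_n-1}\,ds\to h\sigma,\qquad h\ge\tfrac12.
$$
Along a further subsequence, the bounded functions $\epsilon_n^{-2}u_{k_n-1}(\cdot,\pi^*(\cdot))$ converge weak-* in $L^\infty$ to some $w$. By (6),
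$$
\epsilon_n^{-2}u_{k_n}\to U:=\gamma\mathbb P(w\,ds+h\sigma)\quad\text{uniformly}.
$$
The measure $w\,ds+h\sigma$ has a nonzero singular part, so it is not a multiple of Lebesgue measure. The separating property with $t=0$ gives $U(z,a)\ne U(z,b)$ at $\sigma$-almost every $z$.

Since $U$ is continuous, the hypothesis of Lemma 9(c) holds at time $k_n$. Parts (b) and (c) of that lemma give $\epsilon_n^{-2}G_{k_n}\,ds\to\frac12\sigma$. This contradicts the choice of $k_n$ and proves (7).

**Step 3: summation.** The operator $\mathbb P_*$ is positive and has norm one. Unrolling (6) and using (7), we obtain for all large $k$
$$
h_-\Lambda-C(\omega_1+\epsilon)\le\epsilon^{-2}u_k\le h_+\Lambda+C(\omega_1+\epsilon).
$$
This proves parts 1 and 2 and the first bound in (2).

For the second bound, $v=Q^*-\underline Q^{\pi_k}$ satisfies
$$
v=\gamma\mathbb P\max_{b\in\mathcal F_k(\cdot)}(g+v)(\cdot,b).
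$$
Hence $(1-\gamma)\|v\|_\infty\le\gamma\|\mathbb PG_k\|_\infty\le C\epsilon^2$. Lemma 8 gives $v=\gamma\mathbb P_*v+\gamma\mathbb PG_k+O(\epsilon^3)$. Inverting $I-\gamma\mathbb P_*$ and using (7) completes part 3.

**Step 4: the local statement.** Choose $\eta>0$ with $4\eta<|\Lambda(z,a)-\Lambda(z,b)|$ on every $\Gamma_{ab}$. Consider the continuous functions $u$ with $\|\epsilon^{-2}u-\frac12\Lambda\|_\infty\le\eta$. For all of them, $u(\cdot,a)-u(\cdot,b)$ has no zero in a fixed neighborhood of $\Gamma_{ab}$.

Parts (b) and (c) of Lemma 9 therefore give $\epsilon^{-2}\mathbb PG_{Q^*-u}=\frac12\mathbb P\sigma+o(1)$, uniformly over these functions. If $u_k$ is one of them, Lemma 8 yields
$$
\|\epsilon^{-2}u_{k+1}-\tfrac12\Lambda\|_\infty\le\gamma\|\epsilon^{-2}u_k-\tfrac12\Lambda\|_\infty+o(1).
$$
For small $\epsilon$ the orbit thus remains in this set. So (7) holds with $h_\pm=\frac12$, and Step 3 applies. ∎

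### C.3 Proof of Corollary 4

Given the past, the event $Q_{k+1}(z,a)=Q_{k+1}(z,b)$ has probability zero for each fixed $z$ and $a\ne b$. By Fubini's theorem, almost surely every $Q_k$ with $k\ge1$ is untied.

The noise is constant in $s$, so it adds nothing to the Lipschitz constant of an iterate. It contributes a term tending to zero as $k\to\infty$ to the recursions in Lemma 7, (4) and (6). The proofs of Theorems 1(2) and 3(2) therefore apply. ∎

## Appendix D. Proofs under a Positive Action Gap

### D.1 Proof of Theorem 5

**Part 1.** By Lemma 7, $\sup u_k-\inf u_k<\Delta$ for all large $k$. Every greedy action is then optimal. Intrinsic neighbors have the same optimal actions, so $g(s,b)=0$ for all $b\in\mathcal F_k(s)$. By (3), $\|u_{k+1}\|_\infty\le\gamma\|u_k\|_\infty$.

**Part 2.** Put
$$
\Delta=\lambda E_\epsilon,\qquad \beta=\tfrac12\epsilon L_{\mathbb P},\qquad \gamma'=\gamma(1-\beta),\qquad M'=M_r-\Delta,
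$$
$$
c=\frac{\gamma\beta M'}{1-\gamma},\qquad \kappa=\epsilon L_r+2c,\qquad H=\Delta+2\kappa .
$$
As $\epsilon\to0$, the ratio of $2\gamma'\kappa/(1-\gamma')$ to $E_\epsilon$ tends to one. So for small $\epsilon$ we have $\Delta<2\gamma'\kappa/(1-\gamma')$. This is equivalent to each of the inequalities
$$
(1-\gamma')H<2\kappa,\qquad \gamma'H>\Delta. \tag{8}
$$

Place five states $x,y,o,s_+,s_-$ on a line. The states $x$ and $y$ are at distance $\epsilon$. All other distances exceed $\max\{\epsilon,\,2/L_{\mathbb P},\,2M_r/L_r\}$.

The states $o,s_+,s_-$ are absorbing. Action 1 earns $0,M',-M'$ there, respectively, and action 2 earns $\Delta$ less. The remaining data are as follows.

| State and action | Reward | Next state, probability $1-\beta$ | Next state, probability $\beta$ |
|---|---|---|---|
| $(x,1)$ | $(1-\gamma')H-c$ | $x$ | $s_+$ |
| $(y,1)$ | $(1-\gamma')H-c-\epsilon L_r$ | $x$ | $s_-$ |
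| $(x,2)$ | $c$ | $o$ | $s_-$ |
| $(y,2)$ | $c+\epsilon L_r$ | $o$ | $s_+$ |

These rewards are $O(\epsilon)$. Between $x$ and $y$, rewards differ by $\epsilon L_r$ and kernels by $2\beta=\epsilon L_{\mathbb P}$. So the environment has the required constants for small $\epsilon$.

No transition enters $y$. Give the absorbing states their optimal values, and give $x$ the value $v$. Then $Q=r+\gamma\mathbb PV$ satisfies
$$
Q(x,1)=(1-\gamma')H+\gamma'v,\qquad Q(x,2)=0,\qquad Q(y,1)=Q(x,1)-\kappa,\qquad Q(y,2)=\kappa .
$$

The choice $v=H$ solves the Bellman equation. Action 1 is then better by $H$ at $x$ and by $\Delta$ at every other state.

Let $Q^\dagger$ correspond to $v=0$. By (8), action 2 is strictly greedy at $y$, while action 1 is strictly greedy elsewhere. Thus $V_{Q^\dagger}(x)=\min\{(1-\gamma')H,0\}=0$, and $Q^\dagger$ is a fixed point of $\mathcal T_{car}$. Like every fixed point, it has norm at most $M_r/(1-\gamma)$.

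The greedy policy is constant near $Q^\dagger$, so $\mathcal T_{car}$ is a $\gamma$-contraction on a ball about it. Finally, $\|Q^*-Q^\dagger\|_\infty=\gamma'H>\Delta$ by (8). ∎

### D.2 Proof of Theorem 6

A counter machine has finitely many nonnegative integer counters. Each non-halting instruction is of one of two kinds. An increment raises a counter and jumps. A test branches on whether a counter is zero, and decrements it if it is not. There is a fixed such machine for which halting from given initial counter values is undecidable (Minsky, 1967).

**A piecewise linear form of the machine.** Let $q_i\in\{0,1\}$ indicate the current instruction, and let $c_j$ be the counters. The halting instruction jumps to itself. For a test $i$ of counter $j$, put $z_i=(q_i-c_j)_+$. Then $z_i$ indicates that the zero branch is taken, and $q_i-z_i$ indicates the other branch.

The next values of $q$ and $c$ are therefore nonnegative and linear in $(q,c,z)$. The next value of each $z_i$ is the positive part of a linear function of $(q,c,z)$. Hence $w=(1,q,c,z)$ evolves by
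$$
w_{k+1}=(Ww_k)_+
$$
for a fixed integer matrix $W$. We call its constant coordinate $\mathrm{one}$ and its halting indicator $\mathrm{halt}$.

**The MDP.** Use states $x,y,o$, together with three states $i^+,i^-,i^\circ$ for each coordinate $i$ of $w$. The pairs $\{x,y\}$ and $\{i^-,i^\circ\}$ are at distance $\epsilon$, and all other distances are larger.

Choose a rational $\alpha\in(0,\frac1{12}]$ with $\alpha\sum_j|W_{ij}|\le\frac14$ for all $i$. Let $\mu_i^+$ put mass $\alpha|W_{ij}|$ on $j^+$ if $W_{ij}>0$, and on $j^-$ if $W_{ij}<0$. Define $\mu_i^-$ in the same way with $j^+$ and $j^-$ exchanged. Transitions are given below, and all remaining mass goes to $o$.

| State | Action 1 | Action 2 |
|---|---|---|
| $i^\pm$ | $\frac12\delta_x+\mu_i^\pm$ | $0$ |
| $i^\circ$ | $\frac12\delta_x$ | $\mu_i^-$ |
| $y$ | $\frac12\delta_x+2\alpha\,\delta_{\mathrm{halt}^+}$ | $\alpha\,\delta_{\mathrm{one}^+}$ |
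| $x,\ o$ | $0$ | $0$ |

Set $r(x,1)=1$ and $r(o,2)=-1$. All other rewards are zero.

Suppose that $|V|\le1$, $V(o)=0$ and $V(x)=1$. Then $Q=r+\gamma\mathbb PV$ satisfies
$$
Q(s,1)-Q(s,2)\ge\gamma/4\ \text{ for all }s,\qquad Q(y,1)\ge\gamma/4. \tag{9}
$$
This applies to $V^*$. So action 1 is uniquely optimal everywhere, with $\Delta\ge\gamma/4$.

**The simulation.** Put $\rho_k=(\gamma\alpha)^k/\|w_0\|_\infty$. Let $\Phi(i^\pm)=\pm\rho_0w_0(i)$, and let $\Phi=0$ at all other states. For now, start from $Q_0(s,a)=\Phi(s)$. Throughout the orbit, $|V_k|\le1$ and $V_k(o)=0$.

Suppose that
$$
V_k(x)=0,\qquad V_k(i^\pm)=\pm\rho_kw_k(i)\quad\text{for all }i, \tag{10}
$$
as holds for $k=0$. With $t=\rho_{k+1}(Ww_k)_i$, we get
$$
Q_{k+1}(i^+,\cdot)=(t,0),\qquad Q_{k+1}(i^-,\cdot)=(-t,0),\qquad Q_{k+1}(i^\circ,\cdot)=(0,-t).
$$
The state $i^+$ has no other neighbor, so $V_{k+1}(i^+)=t_+$. If $t\ne0$, the greedy actions at $i^-$ and $i^\circ$ differ, so $V_{k+1}(i^-)=\min\{-t,0\}=-t_+$. This value is also correct when $t=0$.

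In addition,
$$
Q_{k+1}(x,\cdot)=(1,0),\qquad Q_{k+1}(y,\cdot)=\rho_{k+1}\big(2w_k(\mathrm{halt}),\,1\big).
$$
There are now two cases.

- If the machine has not halted by time $k$, action 2 is greedy at $y$. Then $V_{k+1}(x)=0$, so (10) persists. If the machine never halts, $Q_k(y,1)=0$ for all $k$. By (9), $\|Q_k-Q^*\|_\infty\ge\gamma/4$ for all $k$.
- If the machine halts at time $k$, action 1 is greedy at both $x$ and $y$, so $V_{k+1}(x)=1$. By (9) and induction, action 1 is greedy everywhere from time $k+2$ on. The iteration is then evaluation of the optimal policy, and $Q_k\to Q^*$.

**Starting from zero.** Replace the reward by
$$
r'(s,a)=r(s,a)+\gamma(\mathbb P\Phi)(s,a)-\Phi(s).
$$
It is rational, computable from $w_0$, and bounded by $3$. Subtracting a function of the state changes no greedy action. Hence the new optimal function is $Q^*-\Phi$, and the new orbit of zero is $Q_k-\Phi$. Gaps and distances are unchanged, and the transition kernel does not depend on the input.

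The orbit of zero therefore converges to the optimal function if the machine halts. Otherwise it stays at distance at least $\gamma/4$. ∎
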